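# Second-order minimax optimality of kernel-based covariate balancing

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Kernel balancing estimators of a mean potential outcome can reach the semiparametric efficiency bound in the limit, however rough the propensity score is. We determine how fast the bound can be approached. For every bounded kernel and every sample size $N$, we bound the amount by which the normalized mean squared error of an outcome-free weighting estimator exceeds the efficiency bound. A lower bound for all estimators shows that, under strict overlap and a tail condition on the kernel eigenvalues, this excess has the optimal order. For the tensor product of $d$ Sobolev spaces of order $\ell$, and inverse propensities with a bounded $q$th moment, the minimax excess is of order $N^{-1+1/(2\ell)}(\log N)^{d-1}+N^{-(q-1)/(q+1)}$, up to a logarithmic factor when $q=4\ell-1$. Knowledge of the propensity score, which is immaterial to first order, reduces the excess by a power of $N$.

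*Some key words:* Average treatment effect; Minimax lower bound; Reproducing-kernel Hilbert space; Second-order efficiency; Weak overlap.

## 1. INTRODUCTION

Balancing weights adjust for confounding by making the treated units resemble the whole sample, and they can be computed before any outcome is seen. Wong & Chan (2018) proposed to balance the functions in a reproducing-kernel Hilbert space. They worked with the tensor product of $d$ Sobolev spaces of order $\ell>d/2$ and a propensity score that is bounded away from zero but otherwise arbitrary. They proved that their weighting estimator is $N^{1/2}$-consistent. With homoscedastic errors and a consistent regression adjustment, they also showed that the limiting variance is at most the efficiency bound of Robins et al. (1994) and Hahn (1998).

The first-order theory has since been extended. Hirshberg et al. (arXiv:1901.10296) showed that penalized kernel weights are efficient without regression adjustment, under strict overlap and regularity conditions on the kernel. Hirshberg & Wager (2021) obtained efficiency without strict overlap for an augmented estimator. Mou et al. (arXiv:2301.06240) found the local minimax risk up to a constant factor, even when the efficiency bound is infinite. These results leave open how far above the bound the risk must lie at a given sample size. A constant factor obscures this gap, and expansions around the true inverse propensities have remainders that vanish arbitrarily slowly when the propensity score is unrestricted.

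In this paper we find the order of the gap. We first prove a finite-sample risk bound whose leading term is exactly the efficiency bound. It requires no regression adjustment, no relation between $d$ and $\ell$, no covariate density and no strict overlap. We then prove that no estimator can improve the order of its remainder. The resulting rate changes form when the inverse propensity has $4\ell-1$ moments, and it is polynomially slower than the rate available when the propensity score is known.

The criterion we use is second-order minimaxity, studied by Golubev & Härdle (2000) for partially linear models and by Dalalyan et al. (2006) for shift estimation. For treatment effects, Imbens et al. (2005) expanded the mean squared errors of particular series estimators. Mou et al. (arXiv:2209.13075) gave upper bounds with leading constant one for a known propensity score, and raised the problem of finding second-order lower bounds with an exact first-order term. Our results concern an unknown propensity score, where the second-order term comes from confounding that cannot be detected.

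## 2. KERNEL BALANCING AND ITS EXCESS RISK

### 2·1. *Preliminaries*

Let $\{X_i,T_i,Y_i(1),Y_i(0)\}$ $(i=1,\ldots,N)$ be independent copies of $\{X,T,Y(1),Y(0)\}$, with law $P$. The covariate $X$ takes values in a measurable space $\mathcal X$, and the binary treatment $T$ is independent of the potential outcomes given $X$. We observe $X_i$, $T_i$ and $Y_i=Y_i(T_i)$. As in Wong & Chan (2018), the estimand is $\theta=E\{Y(1)\}$; the control arm is symmetric. Write
$$
\pi(x)=\mathrm{pr}(T=1\mid X=x),\qquad m(x)=E\{Y(1)\mid X=x\},\qquad \varepsilon_i=Y_i(1)-m(X_i).
$$
When $\mathrm{var}\{Y(1)\mid X\}=\sigma^2$, the efficiency bound in the nonparametric model is
$$
\Omega(P)=\mathrm{var}\{m(X)\}+\sigma^2V,\qquad V=E\{1/\pi(X)\}.
$$
We assess an estimator $\tilde\theta$ by its excess risk
$$
\mathcal E_N(\tilde\theta,P)=N\,E(\tilde\theta-\theta)^2-\Omega(P).
$$

### 2·2. *Construction of the weights*

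Let $\mathcal H$ be a reproducing-kernel Hilbert space with kernel $K$, and put $K_x=K(x,\cdot)$. Imbalance and dispersion are measured by
$$
S_N(w,u)=\Big\{\frac1N\sum_{i=1}^N(T_iw_i-1)u(X_i)\Big\}^2,\qquad V_N(w)=\frac1N\sum_{i=1}^NT_iw_i^2 .
$$
For $\rho>0$, let $\hat w$ minimize
$$
\sup_{\|u\|_{\mathcal H}\le1}S_N(w,u)+\frac{\rho}{N}V_N(w) \tag{1}
$$
over the real weights of the treated units, and set $\hat\theta=N^{-1}\sum_iT_i\hat w_iY_i$.

Criterion (1) is not new. It is the minimax linear criterion of Kallus (2020) and Hirshberg et al. (arXiv:1901.10296). Unlike the criterion of Wong & Chan (2018), it normalizes $u$ by the norm of $\mathcal H$ and does not impose $w_i\ge1$.

### 2·3. *Finite-dimensional representation*

Write $K_i=K_{X_i}$, and let $K_i\otimes K_i$ be the operator $u\mapsto u(X_i)K_i$. Define
$$
A=\rho I+\sum_{i=1}^NT_iK_i\otimes K_i,\qquad g=A^{-1}\sum_{i=1}^NK_i,
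$$
so that
$$
\sum_{i=1}^N\{T_ig(X_i)-1\}K_i=-\rho g. \tag{2}
$$
Criterion (1) equals $N^{-2}\{\|\sum_i(T_iw_i-1)K_i\|_{\mathcal H}^2+\rho\sum_iT_iw_i^2\}$. It is strictly convex in the treated weights, and by (2) its gradient vanishes at $w_i=g(X_i)$. Hence $\hat w_i=g(X_i)$. In matrix form, $\hat w=(M_1+\rho I)^{-1}M_2\mathbf 1$, where $M_1$ is the Gram matrix of the treated units and $M_2$ is the kernel matrix between the treated units and all units.

### 2·4. *Theoretical properties*

*Assumption* 1. The propensity score satisfies $V<\infty$.

*Assumption* 2. The space $\mathcal H$ is separable, $K$ is measurable, and $K(x,x)\le\kappa^2$ for all $x$.

*Assumption* 3. The regression function satisfies $\|m\|_{\mathcal H}\le B$.

*Assumption* 4. The conditional variance satisfies $\mathrm{var}\{Y(1)\mid X\}\le\sigma^2$.

Here $\kappa$, $B$ and $\sigma$ are positive, and $\Omega(P)$ is defined with the constant $\sigma^2$ of Assumption 4. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $E(K_X\otimes K_X)$. For $t>0$, let $\nu_1(t)\ge\nu_2(t)\ge\cdots$ be those of
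$$
\Sigma_t=E[\pi(X)1\{\pi(X)\le t\}K_X\otimes K_X].
$$
The remainder in our bound is governed by an effective dimension that accounts for overlap,
$$
\Lambda_N=\int_0^\infty\frac{2}{t^3}\sum_j\min\{1,N\nu_j(t)/\rho\}\,dt .
$$

**THEOREM 1.** *Suppose Assumptions 1–4 hold and $0<\rho\le2\sigma^2/B^2$. Let $L=1+\kappa^2/\rho$. For every $N\ge1$,*
$$
N\,E(\hat\theta-\theta)^2\le\mathrm{var}\{m(X)\}+\sigma^2V+\frac{L^2(2\sigma^2\Lambda_N+4\kappa^2B^2)}{N}. \tag{3}
$$
*For any fixed $\rho>0$, we have $\Lambda_N/N\le\kappa^2V/\rho$ and, for fixed $P$, $\Lambda_N/N\to0$. If $\pi\ge\eta>0$, then $\Lambda_N\le\eta^{-2}\sum_j\min(1,N\nu_j/\rho)$.*

Letting $N\to\infty$ in (3) gives, for $\hat\theta$, the rate in Theorem 2 of Wong & Chan (2018) and the variance bound in their Theorem 3. Under strict overlap, the remainder in (3) is small uniformly over all measurable $\pi\ge\eta$, although $\pi$ cannot in general be estimated uniformly over this class. Weights that miss the rough part of $1/\pi$ are less dispersed than $1/\pi$, and the proof shows that the variance so saved pays for the squared bias.

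The same argument gives the limiting distribution, with heteroscedastic errors allowed.

**THEOREM 2.** *Suppose Assumptions 1–4 hold and $\mathcal H$ is dense in $L^2(P_X)$, where $P_X$ is the law of $X$. Let $\psi_i=m(X_i)-\theta+T_i\varepsilon_i/\pi(X_i)$. For any fixed $\rho>0$,*
$$
N\,E\Big(\hat\theta-\theta-\frac1N\sum_{i=1}^N\psi_i\Big)^2\to0 .
$$
*Consequently $N^{1/2}(\hat\theta-\theta)$ is asymptotically normal, with mean zero and the efficient variance $E(\psi_1^2)$.*

### 2·5. *Tuning parameter selection*

To apply Theorem 1 one needs only an upper bound on the signal-to-noise ratio $B/\sigma$. The choice of $\rho$ does not involve the sample size, the dimension, the covariate law or the degree of overlap, and any fixed $\rho\le2\sigma^2/B^2$ attains the minimax rates below. If no bound on $B/\sigma$ is available, one can let $\rho=\rho_N$ tend to zero arbitrarily slowly. Then (3) holds for all large $N$, and its remainder is inflated by a factor of at most $O(\rho_N^{-3})$.

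### 2·6. *A lower bound for all estimators*

Fix a covariate law $Q$ and $\eta\in(0,1/4]$. Let $\mathcal P(Q,\eta)$ consist of the laws with $X\sim Q$, $\pi\ge\eta$, $\|m\|_{\mathcal H}\le B$ and $\mathrm{var}\{Y(1)\mid X\}=\sigma^2$. Write $k_Q(t)=\#\{j:\nu_j\ge t\}$.

**THEOREM 3.** *Suppose Assumption 2 holds and $\mathcal H$ contains the constants. There exist a universal constant $c>0$, and constants $C_0\ge1$ and $k_0$ depending only on $\kappa$, $B$, $\sigma$ and $\|1\|_{\mathcal H}$, such that whenever $k_Q(C_0/N)\ge k_0$,*
$$
\inf_{\tilde\theta}\sup_{P\in\mathcal P(Q,\eta)}\mathcal E_N(\tilde\theta,P)\ge c\,\sigma^2\,\frac{k_Q(C_0/N)}{N}.
$$
*The infimum is over all estimators, including those that use $Q$, $B$ and $\sigma$.*

**COROLLARY 1.** *Suppose also that infinitely many $\nu_j$ are positive and that $\sum_{j:\nu_j<t}\nu_j=O\{t\,k_Q(t)\}$ as $t\to0$. Then*
$$
\inf_{\tilde\theta}\sup_{P\in\mathcal P(Q,\eta)}\mathcal E_N(\tilde\theta,P)\asymp\frac{k_Q(1/N)}{N},
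$$
*and $\hat\theta$ attains this order for any fixed $\rho\in(0,2\sigma^2/B^2]$.*

For example, if $\nu_j\asymp j^{-a}$ with $a>1$, the minimax excess risk is of order $N^{-1+1/a}$.

*Remark* 1. The proof of Theorem 3 perturbs $\pi$ and $m$ along the same random combination of $k$ eigenfunctions. Shared random signs of this kind were used by Robins et al. (2009) to obtain rates slower than $N^{-1/2}$. Here the confounding is of smaller order than the standard error, so a testing argument alone would lose it in the constant of the leading term. We first remove the leading term exactly, by keeping the remainder in the van Trees inequality (Gill & Levit, 1995), and then apply the testing argument to that remainder.

## 3. TENSOR PRODUCT SOBOLEV SPACES

### 3·1. *The minimax excess risk*

Let $d,\ell\ge1$ be arbitrary integers and $\mathcal X=[0,1]^d$. Take $\mathcal H$ to be the space used by Wong & Chan (2018), namely the $d$-fold tensor product of $\mathcal W^{\ell,2}([0,1])$ with squared norm
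$$
\sum_{j=0}^{\ell-1}\Big\{\int_0^1u^{(j)}(x)\,dx\Big\}^2+\int_0^1\{u^{(\ell)}(x)\}^2dx .
$$
For $1\le q\le\infty$ and $\Gamma\ge4$, let $\mathcal P_q$ consist of all laws with
$$
\|1/\pi\|_{L^q(P_X)}\le\Gamma,\qquad\|m\|_{\mathcal H}\le B,\qquad\mathrm{var}\{Y(1)\mid X\}=\sigma^2 .
$$
The covariate law is unrestricted, and $q=\infty$ corresponds to strict overlap. Define
$$
\Delta_N=N^{-1+1/(2\ell)}(\log N)^{d-1}+N^{-(q-1)/(q+1)},
$$
where the last term is $N^{-1}$ if $q=\infty$.

**THEOREM 4.** *Fix $\rho\in(0,2\sigma^2/B^2]$ and $q\ne4\ell-1$. There exist constants $c,C>0$ such that, for all large $N$,*
$$
c\,\Delta_N\le\inf_{\tilde\theta}\sup_{P\in\mathcal P_q}\mathcal E_N(\tilde\theta,P)\le\sup_{P\in\mathcal P_q}\mathcal E_N(\hat\theta,P)\le C\Delta_N .
$$
*If $q=4\ell-1$, the same holds with $C\Delta_N\log N$ on the right-hand side.*

*Remark* 2. The dimension affects the rate only through the logarithm, although the constants depend on $d$. For the common choice $\ell=2$, the order is $N^{-3/4}(\log N)^{d-1}$ as soon as $q>7$, so strict overlap brings no further gain. For $q<7$, rarely treated subpopulations determine the rate.

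*Remark* 3. When $q=1$, the minimax excess risk does not tend to zero. A bound on $V$ therefore suffices for efficiency at each fixed law, by Theorem 2, but no estimator is efficient uniformly. A bounded moment of any order $q>1$ restores uniformity.

*Remark* 4. Theorems 3 and 4 identify orders of magnitude. The constants in the second-order term are not sharp, and the exact logarithmic factor at $q=4\ell-1$ is not determined.

### 3·2. *Knowledge of the propensity score*

Knowing $\pi$ changes neither the efficiency bound (Hahn, 1998) nor the order of the minimax risk over a kernel ball (Mou et al., arXiv:2301.06240). It does change the order of the excess risk. The following upper bound is in essence Theorem 1 of Mou et al. (arXiv:2209.13075) combined with a risk bound for ridge regression, and is included for comparison.

**PROPOSITION 1.** *There exists an estimator $\tilde\theta_\pi$, which uses the true propensity score, such that*
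$$
\sup_{P\in\mathcal P_\infty}\mathcal E_N(\tilde\theta_\pi,P)\le CN^{-1+1/(2\ell+1)}(\log N)^{d-1}\qquad(N\ge2).
$$

By Theorem 4, ignorance of $\pi$ multiplies the worst-case excess risk by at least a constant times $N^{1/\{2\ell(2\ell+1)\}}$.

## SUPPLEMENTARY MATERIAL

## S1. PROOFS AND TECHNICAL RESULTS

### S1·1. *Leave-one-out identities*

In this subsection Assumptions 1–3 hold, $\rho>0$ is arbitrary and $L=1+\kappa^2/\rho$. Inner products are those of $\mathcal H$. Let $\mathcal F$ be generated by $X_1$ and $(X_i,T_i)$ $(i\ge2)$, and abbreviate $\pi(X_1)$ to $\pi$, so that $\mathrm{pr}(T_1=1\mid\mathcal F)=\pi$. Define
$$
A_0=\rho I+\sum_{i\ge2}T_iK_i\otimes K_i,\qquad g_0=A_0^{-1}\sum_{i\ge2}K_i,
$$
and the $\mathcal F$-measurable variables
$$
h=\langle K_1,A_0^{-1}K_1\rangle,\quad r=\rho\langle K_1,A_0^{-1}m\rangle,\quad W=\frac{g_0(X_1)+h}{1+h},\quad y=W-\frac1\pi .
$$
We have $1\le1+h\le L$. For each $N$, the variables $h$, $r$ and $W$ are bounded, so all the expectations below exist by Assumption 1.

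**LEMMA S1.** *If $T_1=1$, then $\hat w_1=W$. Moreover,*
$$
E\{2g(X_1)-T_1g(X_1)^2\}=V+E\{2(1-\pi)h(\pi^{-1}+y)-\pi y^2\}, \tag{S1}
$$
$$
\rho E[\langle g,m\rangle\{m(X_1)-\theta\}]=-E[\pi yr\{m(X_1)-\theta\}]. \tag{S2}
$$

*Proof of Lemma* S1. The equation $Ag=\sum_iK_i$ can be rearranged as
$$
g=g_0+\{1-T_1g(X_1)\}A_0^{-1}K_1. \tag{S3}
$$
Evaluating at $X_1$ gives $g(X_1)=W$ if $T_1=1$, and $g(X_1)=(1+h)W$ if $T_1=0$. Hence
$$
E\{2g(X_1)-T_1g(X_1)^2\mid\mathcal F\}=2W-\pi W^2+2(1-\pi)hW .
$$
Since $2W-\pi W^2=\pi^{-1}-\pi y^2$, this proves (S1).

By (S3), $\rho\langle g,m\rangle=\rho\langle g_0,m\rangle+(1-T_1W)r$. The first term is independent of $X_1$, and so is uncorrelated with the centred variable $m(X_1)-\theta$. The second has conditional mean $(1-\pi W)r=-\pi yr$ given $\mathcal F$. This proves (S2). □

The next lemma adapts the exchangeability argument of Mourtada & Rosasco (2022).

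**LEMMA S2.** *We have $E(\pi r^2)\le L^2\rho B^2/(4N)$ and $E(h/\pi)\le L\Lambda_N/N$.*

*Proof of Lemma* S2. Because $A^{-1}K_1=A_0^{-1}K_1/(1+T_1h)$,
$$
T_1r^2\le L^2\rho^2T_1\langle K_1,A^{-1}m\rangle^2,\qquad T_1h\le LT_1\langle K_1,A^{-1}K_1\rangle .
$$
The operator $A$ is a symmetric function of the observations. Averaging the first inequality over them yields
$$
E(\pi r^2)=E(T_1r^2)\le\frac{L^2\rho^2}{N}E\langle m,A^{-1}(A-\rho I)A^{-1}m\rangle\le\frac{L^2\rho B^2}{4N},
$$
since $x/(x+\rho)^2\le1/(4\rho)$ for $x\ge0$.

Let $\hat\Sigma_t=\sum_iT_i1\{\pi(X_i)\le t\}K_i\otimes K_i$. Then $E(\hat\Sigma_t)=N\Sigma_t$ and $A\succeq\rho I+\hat\Sigma_t$. The second inequality gives
$$
E\{\pi h1(\pi\le t)\}\le\frac LNE\,\mathrm{tr}(A^{-1}\hat\Sigma_t)\le\frac LNE\,\mathrm{tr}\{(\rho I+\hat\Sigma_t)^{-1}\hat\Sigma_t\}.
$$
The last operator is dominated both by $I$ and by $\hat\Sigma_t/\rho$. Computing its trace in an eigenbasis of $\Sigma_t$, we obtain
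$$
E\{\pi h1(\pi\le t)\}\le\frac LN\sum_j\min\{1,N\nu_j(t)/\rho\}.
$$
Now integrate against $2t^{-3}dt$, using $\int_0^\infty2t^{-3}1(\pi\le t)\,dt=\pi^{-2}$. □

### S1·2. *Proof of Theorems* 1 *and* 2

*Proof of Theorem* 1. By (2),
$$
N(\hat\theta-\theta)=-\rho\langle g,m\rangle+\sum_iT_i\hat w_i\varepsilon_i+\sum_i\{m(X_i)-\theta\}. \tag{S4}
$$
Given all the $(X_i,T_i)$, the errors are independent and centred, with variances at most $\sigma^2$. By exchangeability,
$$
NE(\hat\theta-\theta)^2\le\mathrm{var}\{m(X)\}+\frac1NE\Big\{\rho^2B^2\|g\|_{\mathcal H}^2+\sigma^2\sum_iT_ig(X_i)^2\Big\}-2\rho E[\langle g,m\rangle\{m(X_1)-\theta\}].
$$
Taking the inner product of (2) with $g$ gives $\rho\|g\|_{\mathcal H}^2=\sum_i\{g(X_i)-T_ig(X_i)^2\}$. As $\rho B^2\le2\sigma^2$, the middle term is therefore at most $\sigma^2E\{2g(X_1)-T_1g(X_1)^2\}$. Lemma S1 now yields
$$
\mathcal E_N(\hat\theta,P)\le E\big(2\sigma^2h/\pi+2yF-\sigma^2\pi y^2\big),\qquad F=\sigma^2(1-\pi)h+\pi r\{m(X_1)-\theta\}.
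$$
Maximizing over $y$ and using $|m(X_1)-\theta|\le2\kappa B$, we have
$$
2yF-\sigma^2\pi y^2\le\frac{F^2}{\sigma^2\pi}\le\frac{2\sigma^2h^2}{\pi}+\frac{8\kappa^2B^2}{\sigma^2}\pi r^2 .
$$
Thus $\mathcal E_N(\hat\theta,P)\le2\sigma^2LE(h/\pi)+8\kappa^2B^2\sigma^{-2}E(\pi r^2)$. Lemma S2 and $\rho B^2\le2\sigma^2$ give (3).

For each $t$, the sum $\sum_j\min\{N^{-1},\nu_j(t)/\rho\}$ tends to zero. It is bounded by $\mathrm{tr}(\Sigma_t)/\rho\le\kappa^2E\{\pi1(\pi\le t)\}/\rho$, and the last expression has integral $\kappa^2V/\rho$ against $2t^{-3}dt$. This proves the bound on $\Lambda_N/N$ and, by dominated convergence, its limit. If $\pi\ge\eta$, then $\Sigma_t=0$ for $t<\eta$. Together with $\nu_j(t)\le\nu_j$, this proves the last assertion. □

*Proof of Theorem* 2. Since $2h|y|\le\pi y^2/2+2h^2/\pi$, equation (S1) and Lemma S2 imply
$$
E\{2g(X_1)-T_1g(X_1)^2\}\le V+2L^2\Lambda_N/N-E(\pi y^2)/2 .
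$$
The function $g$ maximizes $N^{-1}[\sum_i\{2u(X_i)-T_iu(X_i)^2\}-\rho\|u\|_{\mathcal H}^2]$ over $u\in\mathcal H$. At a fixed $u$, this criterion has expectation $V-E[\pi\{u(X_1)-1/\pi\}^2]-\rho\|u\|_{\mathcal H}^2/N$. Therefore
$$
\frac12E(\pi y^2)+\frac\rho NE\|g\|_{\mathcal H}^2\le\frac{2L^2\Lambda_N+\rho\|u\|_{\mathcal H}^2}{N}+E[\pi\{u(X_1)-1/\pi\}^2].
$$
The last term can be made arbitrarily small: truncate $1/\pi$, using $V<\infty$, and approximate the truncation in $L^2(P_X)$ by $u\in\mathcal H$. Hence the left-hand side tends to zero. By (S4),
$$
NE\Big(\hat\theta-\theta-\frac1N\sum_i\psi_i\Big)^2\le\frac{\rho^2B^2}{N}E\|g\|_{\mathcal H}^2+\sigma^2E(\pi y^2)\to0 .
$$
The central limit theorem completes the proof. □

### S1·3. *A general lower bound*

All our lower bounds follow from one construction, in which a subpopulation of mass $p$ is treated with probability close to $\alpha$. We write $Q(u)=\int u\,dQ$ and use $|\cdot|$ for the Euclidean norm.

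**PROPOSITION S1.** *Suppose Assumption 2 holds and let $R>0$. There exist a universal $c_1>0$, and constants $c_0>0$ and $k_1$ depending only on $\kappa$, $B$, $\sigma$ and $R$, with the following property.*

*Let $Q$ be a law on $\mathcal X$, $p\in(0,1]$, $\alpha\in(0,1/2]$ and $n=Np\alpha$. If $p<1$, let $x_0$ be a point with $Q(\{x_0\})=0$; if $p=1$, all conditions at $x_0$ are omitted. Suppose that $k\ge k_1$ and that $u_0,\phi_1,\ldots,\phi_k\in\mathcal H$ satisfy:*

*(i) $\|u_0\|_{\mathcal H}\le R$, $u_0=1$ almost everywhere under $Q$, and $u_0(x_0)=\alpha$;*

*(ii) the $\phi_j$ are centred and orthonormal in $L^2(Q)$, vanish at $x_0$, and obey $\|\sum_ja_j\phi_j\|_{\mathcal H}^2\le c_0n|a|^2$ for all $a\in\mathbb R^k$.*

*Let $\mathcal Q$ consist of the laws with $X\sim pQ+(1-p)\delta_{x_0}$, $\pi(x_0)=1$, $\alpha/2\le\pi\le3\alpha/2$ elsewhere, $\|m\|_{\mathcal H}\le B$, Gaussian errors of variance $\sigma^2$, and $Y(0)=0$. Then every estimator satisfies*
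$$
\sup_{P\in\mathcal Q}\mathcal E_N(\tilde\theta,P)\ge\frac{c_1\sigma^2k}{N\alpha^2}-\frac{B^2p(1-p)}{4R^2}.
$$

*Proof of Proposition* S1. We bound the average excess risk under a prior on $\mathcal Q$. Probabilities and expectations include the prior. Since $|\theta|\le\kappa B$, we may assume that $\tilde\theta$ is bounded.

*Step* 1: *the prior.* Set $a_0=1024$ and $c_0=\min\{\kappa^{-2},B^2/(4a_0\sigma^2)\}$. Choose a universal $s>0$ small enough, and then $k_1$ large enough, that for $k\ge k_1$,
$$
6s+\frac{24}{sk}\le\frac18,\qquad e^{8a_0}\big\{2a_0(4s+2/k)^{1/2}\big\}^{1/2}\le\frac18 . \tag{S5}
$$
Put $b=B/(2R)$ and $J=10/b^2$. Enlarge $k_1$ so that $sk_1\ge3(J\sigma^2+a_0)$. With $\phi=(\phi_1,\ldots,\phi_k)^{\mathrm T}$, condition (ii) implies
$$
|\phi(x)|^2=\sup_{|a|=1}\{a^{\mathrm T}\phi(x)\}^2\le\kappa^2c_0n\le n. \tag{S6}
$$
Integrating (S6) under $Q$ shows that $k\le n$.

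Let $\xi$ be uniform on $\{-1,1\}^k$ and $\zeta$ uniform on $\{-1,1\}$. Let $\vartheta$ have density $f(v)=15(1-v^2/b^2)^2/(16b)$ on $[-b,b]$, whose Fisher information is $J$. The three are independent. Define
$$
u_\xi=k^{-1/2}\xi^{\mathrm T}\phi,\qquad\delta=(sk/n)^{1/2},\qquad\mu=\sigma(a_0/n)^{1/2},
$$
and let $z_\xi$ be $\delta u_\xi$ truncated to $[-1/2,1/2]$. Take
$$
m=\vartheta u_0+\zeta\mu u_\xi,\qquad\pi(x)=\alpha\{1+z_\xi(x)\}\quad(x\ne x_0).
$$
Then $\|m\|_{\mathcal H}\le bR+\mu(c_0n)^{1/2}\le B$, so these laws belong to $\mathcal Q$. We have $Q(u_\xi)=0$, $Q(u_\xi^2)=1$ and $z_{-\xi}=-z_\xi$. The estimand is $\theta=\omega\vartheta$, where $\omega=p+(1-p)\alpha$.

For each law in the prior, $\mathrm{var}\{m(X)\}\le b^2p(1-p)+p\mu^2$. The average of $(1+z)^{-1}$ and $(1-z)^{-1}$ is at most $1+4z^2/3$ for $|z|\le1/2$, so the prior mean of $V$ is at most $\omega/\alpha+4p\delta^2/(3\alpha)$. Consequently,
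$$
E\{\Omega(P)\}\le\frac{\sigma^2\omega}{\alpha}+\frac{\sigma^2(4sk/3+a_0)}{N\alpha^2}+b^2p(1-p). \tag{S7}
$$

*Step* 2: *removing the leading term.* The derivative in $\vartheta$ of the log joint density of parameters and data is
$$
S=\sigma^{-2}\sum_iT_iu_0(X_i)\varepsilon_i+f'(\vartheta)/f(\vartheta).
$$
As $z_\xi$ is odd in $\xi$, we have $E\{Tu_0(X)^2\}=p\alpha+(1-p)\alpha^2=\alpha\omega$. Thus $\mathcal I=E(S^2)=N\alpha\omega/\sigma^2+J$. Integration by parts in $\vartheta$ gives $E\{(\tilde\theta-\theta)S\}=\omega$, and hence
$$
E(\tilde\theta-\theta)^2=\frac{\omega^2}{\mathcal I}+E\Big(\tilde\theta-\theta-\frac{\omega S}{\mathcal I}\Big)^2,\qquad\frac{N\omega^2}{\mathcal I}\ge\frac{\sigma^2\omega}{\alpha}-\frac{J\sigma^4}{N\alpha^2}. \tag{S8}
$$
Substitute $\varepsilon_i=Y_i-\vartheta u_0(X_i)-\zeta\mu u_\xi(X_i)$ for the treated units, and use $u_0(X_i)u_\xi(X_i)=u_\xi(X_i)$. This gives
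$$
\tilde\theta-\theta-\frac{\omega S}{\mathcal I}=G+\frac{\omega\mu}{\sigma^2\mathcal I}\,\zeta U,\qquad U=\sum_iT_iu_\xi(X_i), \tag{S9}
$$
where $G$ is a function of $\vartheta$ and the data only. Since $N\alpha\omega\ge n\ge k\ge J\sigma^2$, we have $\omega/(\sigma^2\mathcal I)\ge1/(2N\alpha)$.

*Step* 3: *the size of $U$.* A real number $v$ times its truncation to $[-1/2,1/2]$ is at least $v^2-v^4$. Therefore
$$
E(U\mid\xi)=nQ(z_\xi u_\xi)\ge n\delta\{1-\delta^2Q(u_\xi^4)\},\qquad\mathrm{var}(U\mid\xi)\le3n/2 .
$$
The fourth-moment bound for Rademacher sums and (S6) give $E\{\delta^2Q(u_\xi^4)\}\le3\delta^2Q(|\phi|^4)/k^2\le3s$. By the inequalities of Markov and Chebyshev, and by (S5),
$$
\mathrm{pr}(U<n\delta/4)\le6s+24/(sk)\le1/8. \tag{S10}
$$

*Step* 4: *the sign $\zeta$ cannot be recovered.* Let $D=\{(X_i,T_i):i\le N\}$. Define two vectors indexed by the treated units,
$$
Z=\big[\{Y_i-\vartheta u_0(X_i)\}/\sigma\big]_{i:T_i=1},\qquad v_\xi=\{\mu u_\xi(X_i)/\sigma\}_{i:T_i=1}.
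$$
Given $(D,\xi,\zeta,\vartheta)$, the vector $Z$ is Gaussian with mean $\zeta v_\xi$ and identity covariance. Let $\Pi_D$ be the conditional law of $\xi$ given $D$. Let $\xi'$ be a draw from $\Pi_D$, conditionally independent of $\xi$ given $D$. We first bound $E|v_\xi^{\mathrm T}v_{\xi'}|$.

Let $\mathrm{KL}_D$ be the Kullback–Leibler divergence of $\Pi_D$ from the uniform law. Its expectation is the mutual information of $\xi$ and $D$. This is at most the average divergence of the law of $D$ given $\xi$ from the law obtained with $z_\xi=0$. Bounding the Bernoulli divergence by the chi-squared divergence, we obtain
$$
E(\mathrm{KL}_D)\le Np\,\frac{\alpha^2\delta^2}{\alpha(1-\alpha)}\le2sk .
$$
Write $v_\xi^{\mathrm T}v_{\xi'}=\gamma^{\mathrm T}\xi'$, where $\gamma=a_0n^{-1}k^{-1/2}\sum_iT_iu_\xi(X_i)\phi(X_i)$. Bessel's inequality and (S6) yield
$$
E(|\gamma|^2\mid\xi)\le\frac{a_0^2}{n^2k}\Big[n^2\big|Q\{(1+z_\xi)u_\xi\phi\}\big|^2+nQ\{(1+z_\xi)u_\xi^2|\phi|^2\}\Big]\le\frac{4a_0^2}{k}.
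$$
For fixed $\gamma$ and $\lambda>0$, the mean of $\exp(\lambda|\gamma^{\mathrm T}\xi'|)$ under the uniform law is at most $2\exp(\lambda^2|\gamma|^2/2)$. The Donsker–Varadhan inequality, used as in Russo & Zou (2016), then gives
$$
\lambda E(|\gamma^{\mathrm T}\xi'|\mid\xi,D)\le\mathrm{KL}_D+\log2+\lambda^2|\gamma|^2/2 .
$$
Optimizing over $\lambda$ bounds the conditional expectation by $|\gamma|\{2(\mathrm{KL}_D+\log2)\}^{1/2}$. By the Cauchy–Schwarz inequality,
$$
E|v_\xi^{\mathrm T}v_{\xi'}|\le2a_0(4s+2/k)^{1/2}. \tag{S11}
$$

We now use the standard truncated second-moment method. Fix $D$ and $\zeta$, and let $E_0$ denote expectation when $Z$ is standard Gaussian. The likelihood ratio of the conditional law of $Z$ with respect to this reference law is
$$
\mathcal L=\int\exp(\zeta v_\xi^{\mathrm T}Z-|v_\xi|^2/2)\,\Pi_D(d\xi).
$$
Let $\mathcal L_1$ be the same integral restricted to $\mathcal G=\{\xi:|v_\xi|^2\le16a_0\}$. The total variation distance between the two laws is
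$$
E_0(1-\mathcal L)_+\le E_0(1-\mathcal L_1)_+\le\Pi_D(\mathcal G^c)+\{\mathrm{var}_0(\mathcal L_1)\}^{1/2},
$$
and
$$
\mathrm{var}_0(\mathcal L_1)=\iint_{\mathcal G^2}\{\exp(v_\xi^{\mathrm T}v_{\xi'})-1\}\,\Pi_D(d\xi)\Pi_D(d\xi')\le e^{16a_0}E(|v_\xi^{\mathrm T}v_{\xi'}|\mid D).
$$
Since $Q(z_\xi u_\xi^2)$ is odd in $\xi$, we have $E|v_\xi|^2=a_0$, so $E\{\Pi_D(\mathcal G^c)\}\le1/16$. By (S5) and (S11), the total variation distance averaged over $D$ is at most $1/4$, for either value of $\zeta$.

The law of $D$ does not depend on $\zeta$, and $\vartheta$ is independent of $(D,Z,\zeta)$. The laws of $(\vartheta,D,Z)$ given $\zeta=1$ and given $\zeta=-1$ are thus within total variation distance $1/2$. As $G$ is a function of $(\vartheta,D,Z)$,
$$
\mathrm{pr}(\zeta G\ge0)\ge1/4. \tag{S12}
$$

*Step* 5: *conclusion.* By (S10) and (S12), the event $\{\zeta G\ge0,\ U\ge n\delta/4\}$ has probability at least $1/8$. On this event, the absolute value of (S9) is at least $\mu n\delta/(8N\alpha)$. Hence
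$$
NE\Big(\tilde\theta-\theta-\frac{\omega S}{\mathcal I}\Big)^2\ge\frac{a_0\sigma^2sk}{512N\alpha^2}=\frac{2\sigma^2sk}{N\alpha^2}.
$$
Together with (S7) and (S8), this shows that the prior mean of the excess risk is at least
$$
\frac{\sigma^2(2sk/3-J\sigma^2-a_0)}{N\alpha^2}-b^2p(1-p).
$$
The choice of $k_1$ gives the result with $c_1=s/3$. □

### S1·4. *Proof of Theorem* 3 *and Corollary* 1

*Proof of Theorem* 3. Apply Proposition S1 with $p=1$, $\alpha=1/2$, $u_0=1$ and $R=\|1\|_{\mathcal H}$. Then $n=N/2$ and $\mathcal Q\subset\mathcal P(Q,\eta)$. Let $C_0=\max(1,2/c_0)$. On the span of the eigenfunctions with $\nu_j\ge C_0/N$, we have $\|u\|_{\mathcal H}^2\le(N/C_0)Q(u^2)\le c_0nQ(u^2)$. The centred functions in this span form a subspace of dimension at least $k_Q(C_0/N)-1$, and any $L^2(Q)$-orthonormal basis of it satisfies (ii). The result follows with $k_0=k_1+2$ and $c=2c_1$. □

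*Proof of Corollary* 1. The tail condition gives $\sum_j\min(1,N\nu_j/C_0)=O\{k_Q(C_0/N)\}$. Replacing $C_0$ in this sum by $\rho$ or by 1 changes it by at most a constant factor. By Theorem 1, the worst-case excess risk of $\hat\theta$ is therefore at most a constant times $k_Q(C_0/N)/N$. Also,
$$
k_Q(C_0/N)\le k_Q(1/N)\le\sum_j\min(1,N\nu_j)=O\{k_Q(C_0/N)\}.
$$
Finally $k_Q(C_0/N)\to\infty$, so Theorem 3 applies for all large $N$. □

### S1·5. *Proof of Theorem* 4 *and Proposition* 1

We write $\varpi=3.14\ldots$ for the circle constant, and $C$ for constants that depend on neither $N$ nor $P$.

The space $\mathcal W^{\ell,2}([0,1])$ has a classical orthonormal basis (Wahba, 1990). It consists of the scaled Bernoulli polynomials $B_j/j!$ $(j=0,\ldots,\ell)$ and the functions
$$
2^{1/2}(2\varpi j)^{-\ell}\cos(2\varpi jx),\qquad2^{1/2}(2\varpi j)^{-\ell}\sin(2\varpi jx)\qquad(j\ge1).
$$
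Indeed, $u\mapsto(\int u,\ldots,\int u^{(\ell-1)},u^{(\ell)})$ is an isometry onto $\mathbb R^\ell\times L^2[0,1]$, and it sends these functions, up to sign, to the coordinate vectors and the Fourier basis. Taking tensor products gives an orthonormal basis $\{e_j:j\in\mathbb N^d\}$ of $\mathcal H$ with $\|e_j\|_\infty\le C(j_1\cdots j_d)^{-\ell}$. In particular, Assumption 2 holds.

Let $\mathcal N_d(z)=\#\{j\in\mathbb N^d:j_1\cdots j_d\le z\}$. Induction on the identity $\mathcal N_d(z)=\sum_{i\le z}\mathcal N_{d-1}(z/i)$ shows that $\mathcal N_d(z)\asymp z\{\log(e+z)\}^{d-1}$ for $z\ge1$. The function
$$
\Phi(x)=\sum_{j\in\mathbb N^d}\min\{1,x(j_1\cdots j_d)^{-2\ell}\}=\int_0^1\mathcal N_d\{(x/v)^{1/(2\ell)}\}\,dv
$$
therefore satisfies
$$
\Phi(x)\le C\min\big[x,\ x^{1/(2\ell)}\{\log(e+x)\}^{d-1}\big]. \tag{S13}
$$
The operator $\min(1,N\Sigma_t/\rho)$, defined spectrally, is dominated both by $I$ and by $N\Sigma_t/\rho$. Computing its trace in the basis $\{e_j\}$ gives
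$$
\sum_j\min\{1,N\nu_j(t)/\rho\}\le C\,\Phi\big(N E[\pi(X)1\{\pi(X)\le t\}]/\rho\big), \tag{S14}
$$
with $C$ independent of $\rho$ and $t$.

*Proof of Theorem* 4. For the upper bound, it suffices by Theorem 1 to bound $\Lambda_N$. If $q=\infty$, then $\Sigma_t=0$ for $t<1/\Gamma$, and (S14) gives $\Lambda_N\le C\Phi(N/\rho)$. If $q=1$, then $\Lambda_N\le N\kappa^2\Gamma/\rho$. Both bounds have the required order.

If $1<q<\infty$, then $E[\pi(X)1\{\pi(X)\le t\}]\le\Gamma^q\min(1,t^{q+1})$. Put $\beta=2/(q+1)<1$. By (S14) and the substitution $x=Nt^{q+1}$,
$$
\Lambda_N\le C\Phi(N)+CN^{\beta}\int_0^Nx^{-\beta-1}\Phi(x)\,dx .
$$
The integral converges at zero by (S13). If $q<4\ell-1$, so that $\beta>1/(2\ell)$, it is also bounded as $N\to\infty$. If $q>4\ell-1$, it is $O\{N^{1/(2\ell)-\beta}(\log N)^{d-1}\}$. If $q=4\ell-1$, it is $O\{(\log N)^d\}$. Since $N^{\beta-1}=N^{-(q-1)/(q+1)}$, the upper bound follows.

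For the lower bound, let $Q$ be uniform on $[0,1/2]\times[0,1]^{d-1}$. The functions
$$
2^{d/2}\prod_{a=1}^d\cos(4\varpi j_ax_a)\qquad(j\in\mathbb N^d)
$$
are centred and orthonormal in $L^2(Q)$. They are orthogonal in $\mathcal H$, with squared norms $\prod_a(4\varpi j_a)^{2\ell}$. Let $\mathcal U_n$ be the span of those whose squared norm is at most $c_0n$. Then $\|u\|_{\mathcal H}^2\le c_0nQ(u^2)$ on $\mathcal U_n$, and $\dim\mathcal U_n\asymp n^{1/(2\ell)}(\log n)^{d-1}$ as $n\to\infty$.

First apply Proposition S1 with $p=1$, $\alpha=1/2$, $u_0=1$ and an $L^2(Q)$-orthonormal basis of $\mathcal U_{N/2}$. Since $\pi\ge1/4$, we have $\mathcal Q\subset\mathcal P_q$. This gives the lower bound $cN^{-1+1/(2\ell)}(\log N)^{d-1}$, which settles the case $q=\infty$.

For $q<\infty$, take $x_0=(1,0,\ldots,0)$. Let $\chi$ be a smooth function of the first coordinate that equals one on $[0,1/2]$ and zero at 1, and put $R=\max(1,\|\chi\|_{\mathcal H})$. Fix a constant $n$ so large that $\dim\mathcal U_n\ge k_1+1$, and set
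$$
\alpha=(n/N)^{1/(q+1)},\qquad p=\alpha^q,\qquad u_0=\alpha+(1-\alpha)\chi .
$$
Then $Np\alpha=n$, and for large $N$ we have $\alpha\le1/2$ and condition (i). Condition (ii) holds for an $L^2(Q)$-orthonormal basis of $\{u\in\mathcal U_n:u(x_0)=0\}$. Every law in $\mathcal Q$ satisfies $E\{\pi(X)^{-q}\}\le1+p(2/\alpha)^q\le4^q$, and so belongs to $\mathcal P_q$. Proposition S1 gives the lower bound
$$
\frac{c_1\sigma^2k_1}{n}\,\alpha^{q-1}-\frac{B^2}{4R^2}\,\alpha^q .
$$
As $\alpha\to0$, this is at least $cN^{-(q-1)/(q+1)}$ for large $N$. The larger of the two lower bounds is at least a constant multiple of $\Delta_N$. □

*Proof of Proposition* 1. Split the sample into folds $I_1$ and $I_2$ whose sizes differ by at most one. Take $\rho=N^{1/(2\ell+1)}$, and let $\hat m_a$ minimize $\sum_{i\notin I_a}T_i\{Y_i-u(X_i)\}^2+\rho\|u\|_{\mathcal H}^2$. Define
$$
\tilde\theta_\pi=\frac1N\sum_{a=1}^2\sum_{i\in I_a}\Big[\hat m_a(X_i)+\frac{T_i\{Y_i-\hat m_a(X_i)\}}{\pi(X_i)}\Big].
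$$
Then $N(\tilde\theta_\pi-\theta)=\sum_i\psi_i+R_1+R_2$, where $R_a=\sum_{i\in I_a}\{1-T_i/\pi(X_i)\}(\hat m_a-m)(X_i)$.

Given the other fold, the summands of $R_a$ are independent and centred. The $i$th summand is also conditionally uncorrelated with $\psi_i$, because $E\{1-T_i/\pi(X_i)\mid X_i\}=0$ and $E(\varepsilon_i\mid X_i,T_i)=0$. Thus $R_a$ is uncorrelated with every $\psi_j$. Since $E(\psi_1^2)=\Omega(P)$,
$$
\mathcal E_N(\tilde\theta_\pi,P)\le\frac2NE(R_1^2+R_2^2)\le2\Gamma^2\max_aE[\pi(X)\{\hat m_a(X)-m(X)\}^2],
$$
where $X$ is an independent covariate.

Use the notation of §S1·1, with $X$ as the first covariate and the training fold as the remaining observations. Given the covariates and treatments, $\hat m_a(X)$ has bias $-r$ and variance $\sigma^2\langle K_1,A_0^{-1}(A_0-\rho I)A_0^{-1}K_1\rangle\le\sigma^2h$. By Lemma S2 and (S14), the last expectation is at most $C\{\rho+\Phi(N/\rho)\}/N$. The result follows from (S13). □
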